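# Regular Approximations of Common Knowledge: A Characterization and a Universal Two-Agent System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hyper²LTL model checker of Beutner, Finkbeiner, Frenkel, and Metzger bounds a least fixpoint from below by iteration, and from above by inductive invariants given as safety automata. We determine how good and how bad such bounds can be for common knowledge on the infinite traces of a finite-state system. Fix a set of visible propositions and an ultimately periodic start trace on which none of them holds. After projection to the visible propositions, the iterates, the ω-regular invariants, and the ω-regular safety invariants are described by three nested computable chains of languages. We show that these chains obey no constraints beyond the obvious ones: a single system with two agents realizes all such triples, at start traces of the form $\alpha^e\beta^\omega$. A second theorem characterizes, on a designated set of traces, the iterates and ω-regular invariants that take the start trace as a parameter. It follows that every proper subclass of the ω-regular languages that is closed under inverse renaming loses proofs. It also follows that every sound computable approximation method is no better than iteration and ω-regular invariants on some realization of each triple.

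## 1 Introduction

Common knowledge became a central notion of distributed computing with Halpern and Moses's analysis of coordinated action [17]. It links an execution to an unbounded chain of other executions, which puts it beyond the trace quantifiers of HyperLTL [10]. In 2023, Beutner, Finkbeiner, Frenkel, and Metzger [5] captured it in Hyper²LTL, a logic with quantifiers over sets of traces. In their least fixpoint fragment, common knowledge of $\varphi$ between two agents on a trace $\pi$ is written as

$$\Big(X,\curlyvee,\ \pi\triangleright X\ \wedge\ \forall\pi_1\in X.\,\forall\pi_2\in\mathfrak S.\ (\pi_1\sim_1\pi_2\vee\pi_1\sim_2\pi_2)\to\pi_2\triangleright X\Big).\ \forall\pi'\in X.\ \varphi(\pi').$$

Here $X$ is the least set of system traces that contains $\pi$ and is closed under both indistinguishability relations.

The model-checking algorithm of [5] replaces $X$ by two automata, which an oracle supplies. The lower bound comes from fixpoint iteration. The upper bound is an inductive invariant, found by a learner for safety automata. The algorithm must fail on some inputs, since model checking for the fragment is equivalent to truth in second-order arithmetic [14]. This does not tell us which properties of a given fixpoint are provable. Nor does it tell us what can be gained from richer automata, a better presentation of the fixpoint, or a different oracle.

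In this paper, we answer these questions for properties of a designated set of *visible* propositions. Take an ultimately periodic start trace, normalized so that no visible proposition holds on it. The visible parts of the iterates form an increasing chain $A_i$. Those of the ω-regular invariants and of the safety invariants are described by decreasing chains $B_i$ and $S_i$, with

$$A_i\subseteq B_i\subseteq S_i .$$

Our main result (Theorem 1) is a converse. There is **one finite-state system with two agents in which every computable triple of such chains occurs**. The result is quantitative: every invariant with $n$ states covers $B_n$, and covers $S_n$ if it is a safety invariant. Thus what is true, what ω-regular invariants prove, and what safety invariants prove can be prescribed separately, subject only to computability and the inclusions between them. Theorem 2 gives a corresponding characterization of iterates and ω-regular invariants that depend on $\pi$.

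These theorems delimit each of the three possible improvements.

- **Richer automata.** The whole class of ω-regular languages is needed, although the step relation is a safety relation. Every ω-regular language can be forced into all ω-regular proofs that a literal is common knowledge (Corollary 1). Whether a safety invariant exists is undecidable even when an ω-regular one is given (Corollary 2).
- **Better presentations.** Changing the hidden part of a system can make any computably enumerable family of true ω-regular visible properties provable (Corollary 3). It can also make all nontrivial ones unprovable.
- **Other oracles.** For every sound computable oracle, each triple has a realization on which the oracle's visible bounds after $n$ steps are no better than $A_n$ and $B_n$ (Corollary 4).

The main difficulty is to control the invariants from both sides. The system must run an arbitrary program to generate the chains, and an automaton cannot in general follow such a computation. Nevertheless, every $B_i$ must have an ω-regular proof, and no ω-regular proof may go beyond the chain. We put infinitely many tests in series, so that a proof only needs to follow finitely many halting computations. Beside each test we place a gap that no path crosses, but that automata with too few states cannot keep shut.

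## 2 Preliminaries

For an infinite word $w$, we write $w(i)$ for its letter at position $i\ge 0$ and $w[i,j)$ for a factor. A tuple of words is identified with a word over the product alphabet, whose components we call *tracks*. A *renaming* applies a fixed map to each letter. We abbreviate "ultimately periodic" by u.p.

*Automata.* A set or relation is *regular* if a nondeterministic Büchi automaton (NBA) accepts it. It is *safe* if it is regular and topologically closed. We use the following standard facts.

- **(F1)** Regular sets are effectively closed under Boolean operations, products, and projections, and inclusion is decidable. From a nonempty regular set one can compute a u.p. member [8]. Hence, for regular $K$ and $L$, we have $K\subseteq L$ as soon as all u.p. words of $K$ lie in $L$.
- **(F2)** Safe sets are effectively closed under finite unions, intersections, products, and (by compactness) projections. The closure of a regular set is effectively safe, so safety is decidable. For a safe set one can compute a deterministic automaton that rejects exactly by entering a sink. The singleton of a u.p. word is safe.

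A *pair automaton* is a complete deterministic automaton with disjoint sets of *request* and *grant* states. Its run on a word determines sequences $r,g\in\{0,1\}^\omega$ that mark the visits to these sets. It accepts if $(r,g)$ is *fair*, meaning that $r$ has finitely many 1s or $g$ has infinitely many.

- **(F3)** Every regular set is effectively a finite intersection of languages of pair automata. This is determinization into a Streett automaton [22].

*Transition systems.* A *system* $\mathcal T$ is a finite transition system with states labeled in $2^{\mathrm{AP}}$, together with a set of observed propositions for each of finitely many agents. Its set of infinite traces, $\mathit{Traces}(\mathcal T)$, is safe. Conversely, every nonempty safe set over $2^{\mathrm{AP}}$ is the trace set of a finite transition system. For system traces $t,t'$, we write $t\sim_j t'$ if they agree everywhere on the propositions observed by agent $j$. The union of the $\sim_j$ is the safe relation $\sim$.

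*Views.* We fix a nonempty set $\mathrm{AP}_{\mathrm{vis}}\subseteq\mathrm{AP}$ of *visible* propositions, which are those that specifications mention. They need not be related to the agents' observations. Let $\Delta=2^{\mathrm{AP}_{\mathrm{vis}}}$, and write $0$ for the letter $\emptyset$. The projection of a trace $t$ to $\Delta^\omega$ is $\mathrm{view}(t)$.

## 3 Approximations of Common Knowledge

### 3.1 Iterates and Invariants

Let $C_N$ be the $N$-fold composition of $\sim$, and let $C=\bigcup_N C_N$. The *common knowledge set* of a trace $s$ is the section $C(s)$. The relations $C_N$ are the lower bounds computed in [5].

A set $Y\subseteq\mathit{Traces}(\mathcal T)$ is *saturated* if it is closed under $\sim$. It is an *invariant for $s$* if, in addition, $s\in Y$. It *proves* a property $L\subseteq\Delta^\omega$ if $\mathrm{view}(Y)\subseteq L$. A *relational invariant* is a relation $R$ on the traces such that each section $R(t)$ is an invariant for $t$.

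The upper bounds of [5] are relational invariants when $\pi$ is a parameter of the fixpoint. They are invariants for $s$ when the fixpoint formula itself specifies the start trace $s$. In both cases they are safe, because the learned automaton accepts a word when it accepts all its prefixes. The section of a regular (safe) relational invariant at a u.p. trace is regular (safe). So if a property has no regular (safe) proof at such a trace, the parameter does not help.

### 3.2 Two Small Systems

The use of safety automata is justified in [5] by the safety of the step formula. Our first example, based on uncertain message delay as in [17], shows that this is not sufficient.

**Example 1 (A delaying channel).** Agent 1 observes $a$ (send) and agent 2 observes $b$ (receive). The traces are $\{c\}^\omega$, on which the sender is switched off, and all traces over $\{a,b\}$ that satisfy

$$\Box(a\to b\vee\bigcirc b)\ \wedge\ \Box(\bigcirc b\to a\vee\bigcirc a).$$

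Let $Y_\infty$ be the set of traces with infinitely many $a$. These are also the traces with infinitely many $b$. So $Y_\infty$ is an invariant for $s=\{a,b\}^\omega$, and it proves $\neg c$. We claim that it is the *only* regular invariant that does so.

Write $(P,Q)$ for the trace over $\{a,b\}$ with $a$ at the positions $P$ and $b$ at the positions $Q$. If this is a system trace, then $(P,P)\sim_1(P,Q)\sim_2(Q,Q)$. We may take $Q$ to be $P\cup\{0\}$, $P+1$, or $P\cup(P+1)$. These moves connect every infinite $P$ with bounded gaps to $\mathbb N$. Used backwards, they connect every finite $P$ to $\emptyset$, and $(\emptyset,\emptyset)\sim_1\{c\}^\omega$. Thus every invariant that proves $\neg c$ agrees with $Y_\infty$ on u.p. traces, and (F1) gives the claim. Since $Y_\infty$ is not closed, no safe invariant proves $\neg c$.

The second example shows that regular invariants can fail altogether.

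**Example 2 (A channel with two encodings).** Agent 1 observes an arbitrary bit stream $x$, and agent 2 observes a bit stream $y$. On each trace, either $y=x$, or $y(i+1)=x(i)\oplus x(i+1)$ for all $i$. Six states suffice. We claim that every common knowledge set is countable, while the only nonempty regular saturated set is the set of all traces.

Read streams as power series in $\mathbb F_2[[\xi]]$. A saturated set is determined by its set $I$ of $x$-streams. Saturation means that $I$ is closed under the bijections $d_\varepsilon(x)=(1+\xi)x+\varepsilon$, for $\varepsilon\in\{0,1\}$, and their inverses. (These maps generate the lamplighter group [16].) This gives countability. Conjugating $d_1d_0^{-1}$ by powers of $d_0$ shows that $I$ is closed under adding $(1+\xi)^j$ for all $j\in\mathbb Z$. Hence it is closed under adding polynomials. Since $1+\xi^{2^k}=(1+\xi)^{2^k}$, it is also closed under adding streams of period $2^k$.

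Suppose that a deterministic Streett automaton accepts $I$. Choose a finite word $w$ that, from every state, enters a bottom strongly connected component and visits all its states. Such a word is built by treating the states one after another. The streams that begin with $w$ and contain $w$ infinitely often are all accepted or all rejected. Every u.p. stream can be turned into such a stream: add a stream of period $2^k\ge|w|$ that creates $w$ in the periodic part, and then add a polynomial. So $I$ contains all u.p. streams or none, and (F1) gives the claim.

### 3.3 Profiles

We now describe all the ways in which the approximations can behave.

**Definition 1.** A *profile* is a computable sequence of triples $(A_i,B_i,S_i)_{i\in\mathbb N}$ of regular subsets of $\Delta^\omega$, given by NBAs, such that $A_i$ and $S_i$ are safe and

$$0^\omega\in A_i\subseteq B_i\subseteq S_i,\qquad A_i\subseteq A_{i+1},\qquad B_{i+1}\subseteq B_i,\qquad S_{i+1}\subseteq S_i .$$

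An *index* of the profile is the number of a program that computes it. A pair $(\mathcal T,s)$ *has* the profile if, for every $L\subseteq\Delta^\omega$:

1. $L\subseteq\mathrm{view}(C_N(s))$ for some $N$ iff $L\subseteq A_i$ for some $i$;
2. a regular invariant for $s$ proves $L$ iff $B_i\subseteq L$ for some $i$;
3. a safe invariant for $s$ proves $L$ iff $S_i\subseteq L$ for some $i$.

The first condition implies $\mathrm{view}(C(s))=\bigcup_iA_i$.

**Proposition 1.** *If $\mathcal T$ is a system with any number of agents and $s$ is a u.p. trace with view $0^\omega$, then $(\mathcal T,s)$ has a profile.*

*Proof.* Put $A_i=\mathrm{view}(C_i(s))$. By (F1) and (F2), we can enumerate the regular invariants $Y_0,Y_1,\dots$ and the safe invariants $Y'_0,Y'_1,\dots$ for $s$, with repetitions. Both lists contain $\mathit{Traces}(\mathcal T)$. Put $S_i=\mathrm{view}(\bigcap_{j\le i}Y'_j)$ and $B_i=\mathrm{view}(\bigcap_{j\le i}(Y_j\cap Y_j'))$. The conditions hold because invariants for $s$ contain $C(s)$ and are closed under intersection. ∎

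**Theorem 1.** *For every visible alphabet $\Delta$ there are a system $\mathcal U$ with two agents and letters $\alpha,\beta$ such that each $s_e=\alpha^e\beta^\omega$ is a trace with view $0^\omega$, and the following holds whenever $e$ is an index of a profile $(A_i,B_i,S_i)_i$.*

1. *We have $\mathrm{view}(C_N(s_e))\subseteq A_N$ for all $N$, and each $A_i$ is contained in some $\mathrm{view}(C_N(s_e))$.*
2. *Each $B_i$ is the view of a regular invariant for $s_e$, and each $S_i$ is the view of a safe one.*
3. *If an NBA with $n$ states accepts an invariant $Y$ for $s_e$, then $B_n\subseteq\mathrm{view}(Y)$. If $Y$ is also safe, then $S_n\subseteq\mathrm{view}(Y)$.*

*In particular, $(\mathcal U,s_e)$ has this profile.*

### 3.4 Relational Profiles

An *interface* of a system is a safe set $M$ of its traces on which $\mathrm{view}$ is a bijection onto $\Delta^\omega$. For a relation $R$ on traces, let

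$$R|_M=\{(\mathrm{view}(t),\mathrm{view}(t'))\mid (t,t')\in R\cap M^2\}.$$

**Definition 2.** A *relational profile* is a computable sequence $(D_i,E_i)_{i\in\mathbb N}$ of regular binary relations on $\Delta^\omega$. Each $D_i$ is safe, reflexive, and symmetric, each $E_i$ is an equivalence, and

$$D_i\subseteq E_i,\qquad D_i\circ D_i\subseteq D_{i+1},\qquad E_{i+1}\subseteq E_i .$$

A system with interface $M$ *has* this profile if, for every relation $H$ on $\Delta^\omega$:

1. $H\subseteq C_N|_M$ for some $N$ iff $H\subseteq D_i$ for some $i$;
2. $R|_M\subseteq H$ for some regular relational invariant $R$ iff $E_i\subseteq H$ for some $i$.

**Theorem 2.** *Every system with an interface has a relational profile. Conversely, for every relational profile one can construct a system with two agents and an interface that has it.*

We prove both theorems in Section 5, using the construction of the next section.

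## 4 Graphs with Prescribed Invariants

In this section, $\Delta$ is any finite alphabet with a letter $0$. For each index $e$ and each $x\in\Delta^\omega$, we build an undirected graph $\mathcal G_e(x)$ with two distinguished vertices $\mathsf{in}$ and $\mathsf{out}$. A set of vertices is *saturated* if no edge leaves it. The chain $A_i$ will determine when the two vertices are connected. The chains $B_i$ and $S_i$ will determine when saturated sets given by automata separate them.

### 4.1 Automata as Register Programs

A fixed edge relation has to simulate automata of unbounded size. We therefore translate automata into programs over a fixed instruction set, combining a block encoding of runs [24] with shift-and pattern matching [1].

An *annotation* of $x$ is a triple $(y,r,g)$ with $y\in\{0,1,\#\}^\omega$ and $r,g\in\{0,1\}^\omega$. A *program* is a finite sequence of instructions. It reads the word $w=(x,y,r,g)$ and has one register $z\in\{0,1\}^\omega$, initially $1^\omega$. Each instruction is a partial function $z\mapsto z'$:

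| Instruction | Effect |
|---|---|
| $\mathsf{skip}$ | $z'=z$ |
| $\mathsf{reset}$ | $z'=1^\omega$ |
| $\mathsf{match}_\gamma$, for a letter $\gamma$ | $z'(i)=1$ iff $w(i)=\gamma$ and $z(i+1)=1$ |
| $\mathsf{nowhere}$ | $z'=z$, defined only if $z=0^\omega$ |
| $\mathsf{notfirst}$ | $z'=z$, defined only if $z(0)=0$ |

Each instruction is a safe relation between $w$, $z$, and $z'$. A program *succeeds* if all its steps are defined.

**Lemma 1.** *From a pair automaton one can compute a program that, for each $x$, succeeds on exactly one annotation $(y,r,g)$. In this annotation, $r$ and $g$ are the request and grant sequences of the run on $x$.*

*Proof.* Let the states be $1,\dots,m$, and let $\delta$ be the transition function, extended to words. Put $\ell=m+1$ and $\mathrm{code}(q)=\#0^{q-1}10^{m-q}$. We require that $y$ begins with the code of the initial state. Whenever $y[i,i+\ell)=\mathrm{code}(q)$, we also require:

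- $y[i+\ell,i+2\ell)=\mathrm{code}(\delta(q,x[i,i+\ell)))$;
- for $0\le j<\ell$, the bits $r(i+j)$ and $g(i+j)$ say whether $\delta(q,x[i,i+j))$ is a request or a grant state, respectively.

By induction on blocks, these conditions force $y$ to list the states at positions $0,\ell,2\ell,\dots$, and they force $r$ and $g$ to be correct. That annotation does satisfy the conditions, since its symbols $\#$ occur only at multiples of $\ell$.

The conditions forbid finitely many prefixes and finitely many factors of $w$. For a word $f_0\cdots f_d$, execute $\mathsf{reset},\mathsf{match}_{f_d},\dots,\mathsf{match}_{f_0}$. Afterwards, $z$ marks the positions at which this word occurs. We follow this by $\mathsf{notfirst}$ for a forbidden prefix and by $\mathsf{nowhere}$ for a forbidden factor. The program is the concatenation of these sequences. ∎

Fairness is not a closed condition, so the graph will check it by deleting requests. The next lemma bounds the number of rounds needed.

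**Lemma 2.** *Let $K$ be a safe subset of the language of a pair automaton. There is a number $b$ such that, in the run on any $x\in K$, each interval without grants contains at most $b$ requests.*

*Proof.* Let $b$ be the number of states of the product with a deterministic automaton for $K$ as in (F2). If an interval without grants has $b+1$ requests, two of their positions $i<j$ carry the same product state. Then $x[0,i)\,x[i,j)^\omega$ lies in $K$ and has an unfair run, a contradiction. ∎

We use two kinds of *tests*. Each test $T$ has a program and a language $L(T)$.

- The *soft test* for a pair automaton has the program of Lemma 1 and the language of the automaton.
- The *hard test* for a safe set $L$ uses the deterministic automaton for $L$, with the sink as the only request state and with no grant states. Its program is that of Lemma 1, extended to forbid all letters with $r$-component 1. Its language is $L$, and its program succeeds on some annotation of $x$ iff $x\in L$.

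### 4.2 The Graph

Let $e$ be an index of a profile $(A_i,B_i,S_i)_i$. We list tests $T_0,T_1,\dots$ in rounds. Round $i$ consists of the hard test for $S_i$, followed by soft tests whose languages have intersection $B_i$, obtained from (F3). Since $T_k$ belongs to a round $i\le k$, we have:

- **(T1)** $A_j\subseteq L(T_k)$ for all $j,k$.
- **(T2)** If $k<n$, then $B_n\subseteq L(T_k)$. If moreover $T_k$ is hard, then $S_n\subseteq L(T_k)$.

At each *level* $k$ there are two tests. The test $(\mathsf{next},k)$ is $T_k$, and the test $(\mathsf{exit},k)$ is the hard test for $A_k$.

**The controller.** Since counter machines are universal [19], we can fix one deterministic counter machine, with transitions labeled by instructions, that behaves as follows. It starts in a state that encodes $\sigma\in\{\mathsf{next},\mathsf{exit}\}$, with counters $e,k,0,\dots,0$. If $e$ is an index of a profile and $k\in\mathbb N$, it halts, and the labels of its transitions spell the program of the test $(\sigma,k)$, padded with $\mathsf{skip}$. Each transition increments a counter, decrements a positive counter, or checks that a counter is zero.

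We write a number $n$ as $1^n0^\omega$. To obtain closed sets, we also allow $\infty$, written $1^\omega$, with $\infty\pm1=\infty$. A *configuration* consists of a state, counter values in $\mathbb N\cup\{\infty\}$, and an infinite *history* word over the transitions and a blank. As in Bennett's construction [3], a transition $\tau$ is recorded: it replaces the history $h$ by $\tau h$. The initial configuration $c_0(e,\sigma,k)$ has a blank history.

The step relation is safe. Every configuration has at most one successor. It also has at most one predecessor, because the history identifies the last transition and each transition is injective. Initial configurations have no predecessor, and halting ones have no successor. A halting computation is therefore an entire connected component of the configuration graph.

**Vertices and edges.** We use vertices of the forms

$$\mathsf{out},\quad \mathsf{spine}(k),\quad \mathsf{run}(\sigma,k,c,y,r,g,z),\quad \mathsf{erase}(\sigma,k,r,g),\quad \mathsf{gap}(k,p,q),$$

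where $c$ is a configuration and $p\le k\le q$ lie in $\mathbb N\cup\{\infty\}$. Each is encoded over a fixed alphabet $\Gamma$, with one track per component. Finite data, including the kind of vertex, is repeated at every position, and unused tracks are blank. All other words of $\Gamma^\omega$ are isolated vertices.

Put $\mathsf{in}=\mathsf{spine}(0)$. The *source* of $(\sigma,k)$ is $\mathsf{spine}(k)$. Its *target* is $\mathsf{spine}(k+1)$ if $\sigma=\mathsf{next}$, and $\mathsf{out}$ if $\sigma=\mathsf{exit}$. The edges of $\mathcal G_e(x)$ join the following pairs.

- **(G1)** The source of $(\sigma,k)$ and $\mathsf{run}(\sigma,k,c_0(e,\sigma,k),y,r,g,1^\omega)$, for every annotation.
- **(G2)** $\mathsf{run}(\sigma,k,c,y,r,g,z)$ and $\mathsf{run}(\sigma,k,c',y,r,g,z')$, if $c\to c'$ is a controller step whose instruction, reading $(x,y,r,g)$, maps $z$ to $z'$.
- **(G3)** $\mathsf{run}(\sigma,k,c,y,r,g,z)$ and $\mathsf{erase}(\sigma,k,r,g)$, if $c$ is halting.
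- **(G4)** $\mathsf{erase}(\sigma,k,r,g)$ and $\mathsf{erase}(\sigma,k,r',g)$, if $g$ has a 1 strictly between any two distinct positions at which $r$ and $r'$ differ.
- **(G5)** $\mathsf{erase}(\sigma,k,0^\omega,g)$ and the target of $(\sigma,k)$.
- **(G6)** $\mathsf{spine}(k)$ and $\mathsf{gap}(k,k,k)$.
- **(G7)** $\mathsf{gap}(k,p+1,q)$ and $\mathsf{gap}(k,p,q+1)$, if $p+1\le k\le q$.
- **(G8)** $\mathsf{gap}(k,p,q)$ and $\mathsf{out}$, if $p+1\le k=q$, or if $p=k$ and $k+1\le q$.

Each rule is a safe condition. So adjacency is a single safe relation between $e$, $x$, and the two vertices. We define it for all $e\in\mathbb N\cup\{\infty\}$, but analyze it only when $e$ is an index of a profile.

The edges fall into *pieces*. The *test piece* $(\sigma,k)$ consists of the edges (G1)–(G5) for these $\sigma$ and $k$, and the *gap piece* $k$ consists of the edges (G6)–(G8) for this $k$. Distinct pieces share only spine vertices and $\mathsf{out}$.

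### 4.3 Tests and Gaps

A *family* is a set $J\subseteq\Delta^\omega\times\Gamma^\omega$. It assigns a set of vertices $J(x)$ to each $x$.

**Lemma 3.** *Consider a test piece of finite level, whose test has language $L$.*

1. *For every safe $K\subseteq L$ there is an $N$ such that, for all $x\in K$, the source and the target are at distance at most $N$.*
2. *If the test is soft, then for every $x$, every closed saturated set that contains the source also contains the target.*
3. *There is a regular family $J$ of vertices of the piece such that, for $x\notin L$, the set $J(x)$ is saturated in the piece and contains the source but not the target. If the test is hard, $J$ is safe.*

*Proof.* Let $c_0,\dots,c_m$ be the computation of the controller for this test.

(1) Use (G1) with the annotation of Lemma 1, follow the program by (G2), and use (G3). One (G4) edge deletes the first request from every maximal interval without grants. With $b$ from Lemma 2, at most $b$ such edges delete all requests, and then (G5) applies. Take $N=m+b+3$.

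(2) The program of a soft test succeeds on some annotation of every $x$. So the set contains some $\mathsf{erase}(\sigma,k,r,g)$. By (G4), we may delete the requests one at a time from the left. The resulting vertices converge to $\mathsf{erase}(\sigma,k,0^\omega,g)$, which therefore lies in the set. Now use (G5).

(3) Let $J_0(x)$ consist of the vertices reachable from the source by (G1) and (G2) edges of the piece. Its run vertices have configurations among $c_0,\dots,c_m$. Directed along the computation, (G2) is a partial function. Following it from a run vertex of $J_0(x)$ ends after at most $m$ steps, and (G2)-adjacent vertices have the same endpoint. This has two consequences.

First, every vertex of $J_0(x)$ is reached from the source by at most $2m+1$ edges of types (G1) and (G2). By (F2), $J_0$ is a safe family. Second, a halting vertex in $J_0(x)$ is the endpoint of a neighbor of the source, so the program succeeds on its annotation.

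Let $x\notin L$. For a hard test, $J_0(x)$ contains no halting vertex. So no edge of the piece leaves it, and we take $J=J_0$.

For a soft test, all halting vertices in $J_0(x)$ have an unfair pair $(r,g)$. Let $J$ add to $J_0$ all run and erase vertices of the piece with unfair $(r,g)$. This family is regular, and no edge (G1)–(G3) leaves $J(x)$. An edge (G4) preserves fairness, since $r$ and $r'$ differ at finitely many positions whenever $g$ has finitely many 1s. Both ends of an edge (G5) lie outside $J(x)$, since $(0^\omega,g)$ is fair. ∎

Call $I\subseteq\Gamma^\omega$ *$n$-mixing* if any $n+1$ distinct members of $I$ include two, $v\ne v'$, with $v[0,n)\,v'[n,\infty)\in I$. The following observation provides such sets.

- **(M)** Suppose that an NBA with $n$ states accepts $Y$, and that the letter $f(v)(i)$ depends only on $i$ and $v(i)$. Then $f^{-1}(Y)$ is $n$-mixing.

Indeed, among $n+1$ accepting runs, two are in the same state after $n$ letters and can be spliced there. The map $f$ may add arbitrary fixed tracks, so parameters do not help the automaton.

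**Lemma 4.** *For finite $n$, let $Z_n=\{\mathsf{spine}(n)\}\cup\{\mathsf{gap}(n,p,2n-p)\mid 0\le p\le n\}$. Then $Z_n$ is safe and saturated in the gap piece $n$. Every saturated $n$-mixing set that contains $\mathsf{spine}(n)$ also contains $\mathsf{out}$.*

*Proof.* The set $Z_n$ consists of finitely many u.p. words. It is saturated in the piece because (G7) preserves $p+q$, while (G8) requires $p+q\ne2n$.

A saturated set containing $\mathsf{spine}(n)$ contains the $n+1$ gap vertices of $Z_n$. Their $p$-tracks agree from position $n$ on, and their $q$-tracks agree before position $n$. If the set is $n$-mixing, it therefore contains $\mathsf{gap}(n,p,2n-p')$ for some $p\neq p'$. Use (G7) to move both counters towards $n$ until one arrives. Their sum is not $2n$, so the other has not arrived, and (G8) leads to $\mathsf{out}$. ∎

### 4.4 Combining the Pieces

**Proposition 2.** *Let $e$ be an index of a profile $(A_i,B_i,S_i)_i$, and let $d(x)$ be the distance from $\mathsf{in}$ to $\mathsf{out}$ in $\mathcal G_e(x)$.*

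1. *The function $d$ is bounded on each $A_i$, and $d(x)\le N$ implies $x\in A_N$.*
2. *For each $i$ there is a regular family $I$ such that every $I(x)$ is saturated, contains $\mathsf{in}$, and contains $\mathsf{out}$ iff $x\in B_i$. The same holds for $S_i$ with a safe family.*
3. *Let $I$ be a saturated $n$-mixing set in $\mathcal G_e(x)$ that contains $\mathsf{in}$. If $x\in B_n$ is u.p., or if $x\in S_n$ and $I$ is closed, then $\mathsf{out}\in I$.*

*Proof.* (1) By (T1), Lemma 3(1) applies with $K=A_i$ to the tests $T_0,\dots,T_{i-1}$ and to the exit test of level $i$. So $d$ is bounded on $A_i$.

Conversely, split a shortest path of length at most $N$ at its spine vertices. Each segment lies in one piece, and all but the last join consecutive spine vertices. The last thus joins some $\mathsf{spine}(k)$ with $k\le N$ to $\mathsf{out}$. By Lemma 4, it does not lie in the gap piece. So it lies in the exit piece, and Lemma 3(3) gives $x\in A_k\subseteq A_N$.

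(2) Fix $k\in\mathbb N$. Let $W_k(x)$ be the union of

- all vertices of the pieces $(\mathsf{next},j)$ with $j<k$,
- the sets $J(x)$ of Lemma 3(3) for $(\mathsf{next},k)$ and for all $(\mathsf{exit},j)$ with $j\le k$, and
- the sets $Z_j$ with $j\le k$.

Suppose that $x\notin L(T_k)$. By (T1), $x$ lies in no $A_j$. So $W_k(x)$ omits $\mathsf{out}$, and its spine vertices are exactly those of levels $0,\dots,k$. It meets each piece of level at most $k$ in a set saturated in that piece. It does not meet any other piece, including those of level $\infty$. Hence $W_k(x)$ is saturated.

Now put $I_k=W_k\cup(L(T_k)\times\Gamma^\omega)$. Every $I_k(x)$ is saturated, contains $\mathsf{in}$, and contains $\mathsf{out}$ iff $x\in L(T_k)$. The family $I_k$ is regular, and it is safe if $T_k$ is hard. For $S_i$, take $I_k$ for the hard test of round $i$. For $B_i$, intersect the families $I_k$ for the soft tests of that round.

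(3) We show that $\mathsf{spine}(k)\in I$ implies $\mathsf{spine}(k+1)\in I$ for $k<n$. If $x\in B_n$ is u.p., use (T2) and Lemma 3(1) with $K=\{x\}$. If $x\in S_n$ and $I$ is closed, use (T2) and Lemma 3(1) with $K=S_n$ for hard tests, and Lemma 3(2) for soft tests. Thus $\mathsf{spine}(n)\in I$, and Lemma 4 applies. ∎

## 5 From Graphs to Agents

Two agents can represent a synchronous relation by observing one side each (cf. [4, 18]). Consider an undirected graph with a nonempty safe vertex set and a safe edge relation, and let $\lambda$ be a renaming from vertices to $\Delta^\omega$. The *associated system* has the traces

$$\langle v,v'\rangle=(v,v',\lambda(v)),\qquad\text{where $v$ and $v'$ are equal or adjacent.}$$

The three tracks use disjoint sets of propositions. Agent 1 observes the first, agent 2 observes the second, and the third is the view. We write $\hat v$ for $\langle v,v\rangle$.

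**Lemma 5.** *The associated system has the following properties.*

1. *If $Y$ is a saturated set of traces, then $\{v\mid\hat v\in Y\}$ is saturated. If $I$ is a saturated set of vertices, then the set of traces $\langle v,v'\rangle$ with $v\in I$ is saturated.*
2. *If $v$ is within distance $N$ of $u$, then $\hat v\in C_{2N}(\hat u)$. If $\langle v,v'\rangle\in C_N(\hat u)$, then $v$ and $v'$ are within distance $N$ of $u$.*

*Proof.* For every trace $\langle v,v'\rangle$ we have $\hat v\sim_1\langle v,v'\rangle\sim_2\hat v'$. This gives the first half of both claims. A step of $\sim$ keeps one of the two vertices, and the other is then equal or adjacent to it. This gives the second halves. ∎

**Proof of Theorem 1.** Take vertices $\mathsf{root}(e)$ and $(e,x,v)$, for $e\in\mathbb N\cup\{\infty\}$, $x\in\Delta^\omega$, and $v\in\Gamma^\omega$. Join $\mathsf{root}(e)$ to every $(e,x,\mathsf{in})$. Join $(e,x,v)$ to $(e,x,v')$ if $v$ and $v'$ are adjacent in $\mathcal G_e(x)$. Let $\lambda(e,x,v)(i)=x(i)$ if $v(i)$ is the letter of the constant word $\mathsf{out}$, and let $\lambda$ output $0$ in all other cases. On non-isolated vertices, $\lambda$ thus maps $(e,x,\mathsf{out})$ to $x$ and everything else to $0^\omega$.

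Let $\mathcal U$ be the associated system, and let $s_e=\widehat{\mathsf{root}(e)}$. Since $e$ is written in unary, $s_e$ has the form $\alpha^e\beta^\omega$. Now let $e$ be an index of a profile.

(1) The distance from $\mathsf{root}(e)$ to $(e,x,\mathsf{out})$ is $d(x)+1$. Apply Proposition 2(1) and Lemma 5(2), recalling that $0^\omega\in A_N$.

(2) Take the family $I$ for $B_i$ from Proposition 2(2), restricted to the safe set of vertices of the five listed forms. The set $\{\mathsf{root}(e)\}\cup\{(e,x,v)\mid v\in I(x)\}$ is regular and saturated. Lemma 5(1) turns it into a regular invariant for $s_e$ with view $B_i\cup\{0^\omega\}=B_i$. The safe family for $S_i$ gives a safe invariant in the same way.

(3) For each $x$, let $I_x=\{v\mid\widehat{(e,x,v)}\in Y\}$. This set is saturated in $\mathcal G_e(x)$ and contains $\mathsf{in}$. It is $n$-mixing by (M), and it is closed if $Y$ is. If $\mathsf{out}\in I_x$, then $x\in\mathrm{view}(Y)$. By Proposition 2(3), the regular set $\mathrm{view}(Y)$ contains all u.p. words of $B_n$, and hence all of $B_n$ by (F1). If $Y$ is safe, the same proposition gives $S_n\subseteq\mathrm{view}(Y)$. ∎

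**Proof of Theorem 2.** First consider a system with interface $M$. For a regular relational invariant $R$, let

$$\ker R=\{(t,t')\mid \text{for all traces } s:\ t\in R(s)\iff t'\in R(s)\}.$$

This is a regular equivalence on the traces. It contains $\sim$, so it is itself a relational invariant. Taking $s=t$ shows that $\ker R\subseteq R$. Enumerate the regular relational invariants as $R_0,R_1,\dots$. Then $D_i=C_{2^i}|_M$ and $E_i=(\bigcap_{j\le i}\ker R_j)|_M$ form a relational profile, because $\mathrm{view}$ is bijective on $M$. By construction, the system has this profile.

Conversely, let $(D_i,E_i)_i$ be a relational profile. Then $(D_i,E_i,(\Delta\times\Delta)^\omega)_i$ is a profile over $\Delta\times\Delta$. Let $e$ be an index for it. Take vertices $\mathsf{port}(u)$ and $(u,u',v)$, for $u,u'\in\Delta^\omega$ and $v\in\Gamma^\omega$. For each pair $(u,u')$, put a copy of $\mathcal G_e(u,u')$ on the vertices $(u,u',v)$. Join its vertex $\mathsf{in}$ to $\mathsf{port}(u)$, and its vertex $\mathsf{out}$ to $\mathsf{port}(u')$. Let $\lambda$ map $\mathsf{port}(u)$ to $u$ and all other vertices to $0^\omega$. We use the associated system, with the interface $M=\{\widehat{\mathsf{port}(u)}\mid u\in\Delta^\omega\}$.

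*Iterates.* By Proposition 2(1) and Lemma 5(2), each $D_i$ is contained in some $C_N|_M$. A simple path of length at most $N$ between ports crosses at most $N$ copies. Each crossing is a step of the symmetric relation $D_N$, again by Proposition 2(1). So $C_N|_M$ is contained in the $N$-fold composition of $D_N$, and hence in $D_{2N}$.

*Every invariant covers some $E_n$.* Let an NBA with $n$ states accept a relational invariant $R$, and let $(u,u')\in E_n$ be u.p. The set

$$\{v\mid(\widehat{\mathsf{port}(u)},\widehat{(u,u',v)})\in R\}$$

is saturated in $\mathcal G_e(u,u')$, contains $\mathsf{in}$, and is $n$-mixing by (M). By Proposition 2(3) it contains $\mathsf{out}$, so $(u,u')\in R|_M$. By (F1), $E_n\subseteq R|_M$.

*Every $E_i$ is attained.* Let $I$ be the family of Proposition 2(2) for $E_i$. Define a map $\rho$ on vertices by

$$\rho(\mathsf{port}(u))=u,\qquad \rho(u,u',v)=\begin{cases}u&\text{if }v\in I(u,u'),\\ u'&\text{otherwise.}\end{cases}$$

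The graph of $\rho$ is regular. Its value can change only along an edge from $(u,u',\mathsf{out})$ to $\mathsf{port}(u')$, and only if $\mathsf{out}\in I(u,u')$, that is, if $(u,u')\in E_i$. Hence

$$R=\{(\langle v,v'\rangle,\langle w,w'\rangle)\mid(\rho(v),\rho(w))\in E_i\}$$

is a regular relational invariant by Lemma 5(1), and $R|_M=E_i$. ∎

## 6 Consequences for Model Checking

**Richer Automata.** Example 1 suggests replacing safety automata by a slightly larger class. Every such replacement still loses proofs, unless it reaches the full class of regular languages.

**Corollary 1.** *For every regular language $L$ there are a system with two agents, a constant trace $s$, a visible proposition $p$, and a renaming $h$ with the following property. Some regular invariant for $s$ proves $\neg p$, and every regular invariant $Y$ that does so satisfies $h^{-1}(Y)=L$.*

*Proof.* Choose $\Delta$ to contain the alphabet of $L$ and two further letters $\top$ and $\bot$. Among these letters, let $p$ hold only in $\bot$. Let $E$ be the equivalence whose classes are $L'=L\cup\{\top^\omega\}$ and its complement. Apply the construction of Theorem 2 with every $D_i$ the identity and every $E_i=E$. Put $s=\widehat{\mathsf{port}(\top^\omega)}$, and $h(u)=\widehat{\mathsf{port}(u)}$ for words $u$ over the alphabet of $L$.

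The invariant $R$ constructed there satisfies $\mathrm{view}(R(s))\subseteq L'\cup\{0^\omega\}$, so $R(s)$ proves $\neg p$. Let $Y$ be any regular invariant for $s$ that proves $\neg p$. The relation $\{(t,t')\mid t\in Y\Rightarrow t'\in Y\}$ on traces is a regular relational invariant, so its restriction to $M$ contains $E$. Thus $\{u\mid\widehat{\mathsf{port}(u)}\in Y\}$ is a union of $E$-classes. It contains $\top^\omega$ and omits $\bot^\omega$, so it equals $L'$. ∎

Consequently, every proper subclass of the regular languages that is closed under inverse renaming misses a proof. Examples are the languages of weak automata, of deterministic Büchi automata, of deterministic parity automata with any fixed number of priorities, and of LTL formulas.

**Corollary 2.** *Let $p$ be a visible proposition.*

1. *For all computably enumerable $P'\subseteq P\subseteq\mathbb N$, there is a trace $s_e$ of $\mathcal U$ on which $\Box\neg p$ is common knowledge, such that $\bigcirc^n\neg p$ is proved by a regular invariant iff $n\in P$, and by a safe invariant iff $n\in P'$.*
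2. *There is a trace $s_e$ for which one regular invariant proves $\Box\neg p$, while the set of $n$ such that a safe invariant proves $\bigcirc^n\neg p$ is $\Sigma^0_1$-complete. On this set, no computable function of $n$ bounds the size of the smallest such safe invariant.*

*Proof.* (1) Choose computable increasing sequences of finite sets $P'_i\subseteq P_i$ with unions $P'$ and $P$. Let $A_i=\{0^\omega\}$. Let $B_i$ and $S_i$ forbid $p$ at the positions in $P_i$ and $P_i'$, respectively. Apply Theorem 1.

(2) Take $P'$ to be the halting set, keep $A_i$ and $S_i$, and put $B_i=\{0^\omega\}$. A computable size bound would decide $P'$ by exhaustive search. ∎

**Better Presentations.** The visible part of a common knowledge set does not determine what can be proved about it.

**Corollary 3.** *Let $s$ be a u.p. trace with view $0^\omega$ of any system, and let $L_0,L_1,\dots$ be a computable sequence of regular supersets of $\mathrm{view}(C(s))$. There is a trace $s_e$ of $\mathcal U$ with $\mathrm{view}(C(s_e))=\mathrm{view}(C(s))$ whose regular invariants prove exactly the supersets of the sets $L_0\cap\dots\cap L_i$. The safe properties among these are proved by safe invariants.*

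*Proof.* Apply Theorem 1 to $A_i=\mathrm{view}(C_i(s))$ and $B_i=L_0\cap\dots\cap L_i$, with $S_i$ the closure of $B_i$. ∎

At one extreme, the $L_i$ list all regular properties that a sound, computably axiomatized theory proves to be common knowledge. Regular invariants then match that theory, and by Proposition 1 no presentation can exceed a computably enumerable family. At the other extreme, $L_i=\Delta^\omega$ for all $i$, and only the trivial property is provable.

**Other Oracles.** The algorithm of [5] accepts any sound bounds, inductive or not. A *sound oracle* for $\mathcal U$ is an algorithm that, on input $e$, may run forever and outputs NBAs marked as lower or upper bounds. Their languages must be subsets or supersets of $C(s_e)$, respectively.

**Corollary 4.** *For every sound oracle and every profile $(A_i,B_i,S_i)_i$, there is an index $e$ of this profile with the following property. For all $n$, each lower bound output on $e$ within $n$ steps has its view contained in $A_n$, and each upper bound output within $n$ steps has its view containing $B_n$.*

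*Proof.* We argue as for the Rice–Shapiro theorem [21]. Call an output at step $n$ *excessive* if it violates the stated inclusion for $n$. This is decidable by (F1). By the recursion theorem, there is a program $e$ that, on input $i$, simulates the oracle on $e$ for $i$ steps and then acts as follows.

- If no output was excessive, it returns $(A_i,B_i,S_i)$.
- If the first excessive output was a lower bound at step $n$, it returns $(A_n,B_i,S_i)$.
- If it was an upper bound $Y$ at step $n$, it computes a u.p. word $x\in B_n\setminus\mathrm{view}(Y)$, independently of $i$. It returns $(A_i\cup\{x\},B_i\cup\{x\},S_i\cup\{x\})$.

In every case, $e$ is an index of a profile. For the third case, note that $x\in B_j\subseteq S_j$ for all $j\le n$. So Theorem 1 applies. In the second case it gives $\mathrm{view}(C(s_e))=A_n$, and in the third it gives $x\in\mathrm{view}(C(s_e))$. Both contradict soundness. Hence no output is excessive, and $e$ is an index of the given profile. The claim follows because the chains are monotone. ∎

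## 7 Related Work

Frenkel, Regaud, and Zimmermann [14] determined the degrees of model checking for Hyper²LTL and its fixpoint fragments. Finkbeiner, Frenkel, and Rohde [13] studied its complexity on finite structures. These results concern the truth of formulas. To our knowledge, the approximations used in [5] had not been characterized.

*Regular Model Checking.* The learner in [5] adapts that of Chen et al. [9], who point out that a regular invariant need not exist. Boigelot et al. [6] use weak automata on infinite words, a class covered by Corollary 1. Esparza et al. [12] and Czerner et al. [11] compute the intersection of all invariants in certain restricted families. Closest to our lower bounds is the work of Barceló, Figueira, and Morvan [2]. They combine reversible machines with the non-regularity of $\{a^nb^n\}$ to show that regular 2-colorability of automatic graphs is undecidable. Our gaps use the same pumping principle, and we do not regard undecidability of the existence of a regular invariant as new in itself. The additional step is to prescribe the entire family of provable properties, for two classes of invariants at once, together with the fixpoint.

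*Model Checking Knowledge.* Van der Meyden [18] proved undecidability for common knowledge under perfect recall. Berwanger and van den Bogaard [4] showed that consensus games of two players on finite words characterize the context-sensitive languages. Green [15] embedded every analytic equivalence relation into the join of two smooth Borel equivalence relations. The last two results are also realization theorems, but they do not concern which properties have finite-state proofs. Stan and Lin [23] apply regular model checking to knowledge in parameterized systems.

*Invariants in Other Domains.* Bruni et al. [7] study how the precision of an abstract interpretation varies among equivalent programs. Corollary 3 gives the exact range of this variation in our setting. Monniaux [20] proves that the existence of polyhedral invariants is undecidable for linear systems.

## 8 Conclusion

Approximation by automata makes second-order hyperproperties accessible to verification tools. For common knowledge, we have characterized what such approximations can show about the visible propositions of a system, and one system with two agents exhibits all the possibilities. For tools, the results identify a real gain in passing from safety automata to arbitrary ω-automata, already on the small channel of Example 1.

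The general constructions depend on hidden propositions, so better guarantees remain possible for restricted classes of systems. We also leave open the characterization of safe *relational* invariants, for which the kernel used in Theorem 2 need not be closed.
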